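# The Order Structure of One Path Determines a Rough Multifractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a multifractional Brownian motion on $[0,1]$ with a continuously differentiable Hurst function $H$. We observe $Z=\Phi\circ X\circ\tau$, where the link $\Phi$ and the clock $\tau$ are unknown increasing homeomorphisms. They need not be regular, and they may depend on $X$. We show that one continuously observed path of $Z$ determines $H\circ\tau$. Our main result is that, when $H<1/2$, it determines $H$, the clock, the hidden path, and the link on the range of that path. This conclusion fails for $H\equiv1/2$. If $H$ lies in a given countable family with values below $1/2$ and the clock is bi-Hölder, the ranks of discrete observations yield a strongly consistent estimator of $(H,X,\tau)$.

## 1 Introduction

Multifractional Brownian motion (mBm) is obtained from fractional Brownian motion (fBm) by letting the Hurst parameter depend on time [5, 17]. We use the harmonizable representation

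$$
X(t)=B^{H(t)}(t),\qquad B^h(t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{h+1/2}}\,\mathrm d\widetilde W(\xi),\tag{1.1}
$$

where:

- $\widetilde W$ is the Fourier transform of a real white noise, so that each $B^h$ is an fBm;
- $H:[0,1]\to(0,1)$ is the Hurst function, which gives the pointwise Hölder exponent (PHE) of $X$. All Hurst functions in this paper are of class $C^1$.

In applications $X$ is hidden. Peng and Zhao [18] model a stock price as an unknown smooth function of time and of $X$. They estimate $H$ and compare the estimates for one company listed on several markets. Such a comparison is meaningful to the extent that $H$ does not depend on how each market records the signal. Besides the price scale, the clock may differ between markets, and trading time is often modeled by a singular function [14]. Irregular changes of scale or clock can alter the PHE of the observed path.

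We therefore ask what can be learned when both the scale and the clock are unknown. Only the order structure of the path then remains: which of two instants comes first, and at which of them the path is higher. Our contributions are the following.

1. For every $H$, the order structure determines the Hurst function as read on the observer's clock (Proposition 4.1).
2. If $H<1/2$, it determines the whole path, with its time parametrization and its numerical values. A local version holds on every interval where $H<1/2$ (Theorem 4.2).
3. For a countable family of Hurst functions below $1/2$ and bi-Hölder clocks, the path can be reconstructed consistently from ranks (Corollary 4.3).
4. For $H\equiv1/2$ the path is not determined (Proposition 4.4).

Section 2 presents the model, Section 3 the notation and Section 4 the results. After the conclusion in Section 5, we prove the main theorem in Section 6. The technical proofs are in the Appendix.

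## 2 Multifractional processes with unknown link and clock

We first review what is known when at most one of the two distortions is present.

For an undistorted mBm, Coeurjolly [8] estimates $H$ by localized quadratic variations, Bardet and Surgailis [4] use increment ratios, and Shen and Hsing [21] obtain minimax rates. Jin, Peng and Schellhorn [11] and Peng and Zhao [18] allow an unknown $C^2$ link, which they remove by a Taylor expansion. Cont and Das [9] prove that their roughness estimator is stable under nondegenerate $C^1$ links. Ordinal patterns [22] are unaffected by any increasing link, but they use the clock.

In the other direction, level crossings are unaffected by the clock, but they use the spatial scale. Jones and Shen [12] estimate a Hurst index from them. Chacon, Le Jan, Perkins and Taylor [7] recover the Brownian clock and local time from crossings, outside a single null set. The closest work to ours is that of Das, Łochowski, Matsuda and Perkowski [10], who extend this to fBm with $H<1/2$. Seuret [20] observes that monofractal functions with different exponents are never time changes of one another. We know of no earlier result recovering an fBm or an mBm when both distortions are arbitrary.

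Our model is

$$
Z(t)=\Phi\big(X(\tau(t))\big),\qquad t\in[0,1],\tag{2.1}
$$

where:

- $X$ is the mBm (1.1), with unknown Hurst function;
- $\Phi$ is continuous and strictly increasing;
- $\tau$ is an increasing homeomorphism of $[0,1]$;
- $\Phi$ and $\tau$ may depend on the entire path of $X$.

Unlike the smooth link in [18], ours has no explicit time argument. Some restriction of this kind is necessary, since the links $(t,a)\mapsto a+f(t)$ with $f$ continuous turn any continuous path into any other.

Two continuous functions $x,y$ on compact intervals are called *equivalent* if

$$
y\circ\sigma=\Psi\circ x\tag{2.2}
$$

for increasing homeomorphisms $\sigma$ between their domains and $\Psi$ between their ranges. The order structure of $x$ is its equivalence class.

## 3 Crossings and localized cubic variations

We collect notation and two known facts. The letters $c,C$ denote positive constants that may change from line to line, and are random in pathwise estimates. We write $\langle\xi\rangle=1+|\xi|$ and

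$$
\mathcal R_H=\{t\in(0,1):H(t)<1/2\}.
$$

- **The field $B^h$** (see [3, 5]). There is a smooth function $v>0$ such that, with $\bar h=(h+h')/2$,
$$
\mathbb E\,B^h(s)B^{h'}(t)=\tfrac12v(\bar h)\big(|s|^{2\bar h}+|t|^{2\bar h}-|t-s|^{2\bar h}\big).\tag{3.1}
$$
The field and its derivative in $h$ are jointly continuous. Hence
$$
|X(t)-B^{H(s)}(t)|\le C_*|t-s|.\tag{3.2}
$$
On a compact interval $J$, the process $X$ is Hölder of every order less than $\min_JH$. These Hölder constants and $C_*$ have moments of all orders.

- **Local time** (see [6, 2]). On $(0,1)$, the process $X$ has a jointly continuous local time $L(I,a)$. Let $J\subset(0,1)$ be a compact interval, $\max_JH<b<1$ and $0<\gamma<\min\{1,(1-b)/(2b)\}$. Almost surely, for all intervals $I\subset J$ and all $a,a'$,
$$
L(I,a)\le C|I|^{1-b},\qquad |L(I,a)-L(I,a')|\le C|a-a'|^\gamma.\tag{3.3}
$$
Indeed, local nondeterminism bounds every $L^m$ norm of the left sides by $C|I|^{1-b}$ and $C|a-a'|^\gamma|I|^{1-b(1+\gamma)}$, and Kolmogorov's criterion applies. If $J\subset\mathcal R_H$, we can take $\gamma>1/2$.

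- **Crossings.** An upcrossing of $[a,a+\varepsilon]$ by $x$ is an interval $[s,s']$ with $x(s)=a$, $x(s')=a+\varepsilon$ and $a<x<a+\varepsilon$ in between. The number of upcrossings contained in $I$ is $U_x(I;a,\varepsilon)$. The measure $\mu^x_{a,\varepsilon}$ gives mass $\varepsilon^{1/H(s)-1}$ to the starting time $s$ of each upcrossing.

- **Rescaled increments.** We put
$$
\delta_t=\varepsilon^{1/H(t)},\qquad w_t^x(r)=\varepsilon^{-1}\big(x(t+\delta_tr)-x(t)\big).
$$
The superscript is omitted when the path is clear.

- **Filters.** Let $\chi^*$ be the measure with masses $1,-2,1$ at $-1,0,1$. A *filter* $\chi$ is the convolution of $\chi^*$ with a member of a fixed sequence of smooth mollifiers whose supports shrink to $\{0\}$.

- **Cubic functionals.** Given a filter, $h\in(0,1)$ and $\lambda\in\mathbb R$, let
$$
\chi_\lambda(r)=e^{(1+1/h)\lambda}\chi(e^{\lambda/h}r),\qquad D_\lambda w=\int\chi_\lambda w,\qquad P(z)=z^3-3z\operatorname{Var}(D_0B^h).
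$$
For continuous $f$, define
$$
\Lambda_\lambda(w;f)=\frac1h\int w(r)\frac{\mathrm d}{\mathrm dr}\Big(\chi_\lambda(r)\int_0^rf(w(q))\,\mathrm dq\Big)\mathrm dr+\int\chi_\lambda(r)\int_0^{w(r)}f(z)\,\mathrm dz\,\mathrm dr,
$$
$$
F_\lambda(w)=e^{\lambda/h}P(D_\lambda w),\qquad G_\lambda(w;f)=e^{\lambda/h}P'(D_\lambda w)\Lambda_\lambda(w;f).
$$
When these are applied to $w_t$, we take $h=H(t)$. Put $\kappa(h)=\mathbb E\,G_0(B^h;\mathrm{id})$. Self-similarity gives
$$
\operatorname{Var}(D_\lambda B^h)=\operatorname{Var}(D_0B^h),\qquad \mathbb E\,G_\lambda(B^h;\mathrm{id})=e^{(1/h-1)\lambda}\kappa(h).\tag{3.4}
$$

## 4 Identification of the PHE, the link and the clock

Let $\beta(z,J)$ be the supremum of the Hölder exponents, at most $1$, of all functions equivalent to $z|_J$. It depends only on the order structure of $z|_J$. Our first result says that no choice of link and clock makes an mBm smoother.

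**Proposition 4.1.** *Almost surely, $\beta(X,J)=\min_JH$ for every nondegenerate compact interval $J\subset[0,1]$. Consequently, simultaneously for all links and clocks in (2.1) and all $t$,*

$$
H(\tau(t))=\lim_{r\downarrow0}\beta\big(Z,[t-r,t+r]\cap[0,1]\big).
$$

The main result is the following.

**Theorem 4.2.** *For each Hurst function $H$ there is a Borel set $\Omega_H\subset C([0,1])$, with $\mathbb P(X\in\Omega_H)=1$, such that the following holds. Let $H,K$ be Hurst functions, and let $x\in\Omega_H$ and $y\in\Omega_K$ satisfy (2.2).*

**(1)** *We have $K\circ\sigma=H$.*

**(2)** *If $J$ is a connected component of $\mathcal R_H$, then $\Psi$ is affine on $x(J)$. Denoting its slope by $c_J$, we have $\sigma'=c_J^{1/H}$ on $J$.*

**(3)** *If $H<1/2$ on $(0,1)$, then $\sigma$ and $\Psi$ are identity maps, $K=H$ and $y=x$.*

We make three comments.

1. If $H<1/2$, almost surely the path (2.1) has exactly one representation as $\Phi\circ x\circ\tau$ with $x$ in some $\Omega_K$ and $\Phi$ defined on the range of $x$. No scale ambiguity remains, because (1.1) fixes the normalization and the duration is $1$.
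2. The null set does not depend on the link or the clock. This is much stronger than mutual singularity of the laws produced by two prescribed transformations.
3. The results of [7, 10] recover the clock from a known spatial scale. Here the spatial scale is recovered too.

**Corollary 4.3.** *Let $\mathcal H_0$ be a countable family of Hurst functions with values in $(0,1/2)$. There are estimators $(\widehat H_n,\widehat X_n,\widehat\tau_n)$, depending only on the ranks of $Z(i2^{-n})$, $0\le i\le2^n$, with the following property. If $H\in\mathcal H_0$, and $\tau$ and $\tau^{-1}$ are Hölder of some unknown order, they converge uniformly to $(H,X,\tau)$ almost surely.*

The strict inequality in Theorem 4.2 cannot be relaxed.

**Proposition 4.4.** *Let $H\equiv1/2$. Every Borel set that contains $X$ with probability one contains two distinct paths that are equivalent through a strictly convex $\Psi$.*

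A related loss of information occurs for the Brownian burglar of Warren and Yor [23].

## 5 Conclusion

The Hurst function of an mBm, read along the path, is a property of the order structure alone. In this sense it can be compared between markets with different scales and clocks. When $H<1/2$, the order structure determines the scale and the clock as well.

These results concern identification and consistency. We give no convergence rate, and the estimator of Corollary 4.3 is not a practical algorithm. Apart from Proposition 4.4, we make no claim about the link at levels visited only while $H\ge1/2$.

## 6 Proof of Theorem 4.2

The proof has two stages. Crossing counts force $\log\Psi'$ to exist and to be Hölder of order greater than $1/2$. A cubic variation then forces its distributional derivative to vanish. We need four auxiliary results, all proved in the Appendix.

**Lemma 6.1.** *Almost surely, $L(I,a)>0$ for every compact interval $I\subset\mathcal R_H$ and every $a$ in the interior of $X(I)$.*

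For constant $H$, the next statement is contained in [10, Theorem 1.4]. Our proof does not use that theorem.

**Proposition 6.2.** *There is a continuous function $\mathfrak c:(0,1/2)\to(0,\infty)$, independent of $H$, such that almost surely, for every compact interval $I\subset\mathcal R_H$,*

$$
\lim_{\varepsilon\downarrow0}\ \sup_a\Big|\mu^X_{a,\varepsilon}(I)-\int_I\mathfrak c(H(t))\,L(\mathrm dt,a)\Big|=0.
$$

Let $\mathcal C$ be the class of compactly supported real functions that are Hölder of some order greater than $1/2$. Such functions lie in the Sobolev space $W^{1/2,2}$. Thus the pairing $\langle g',f\rangle$, which extends $\int g'f$, is defined for $f,g\in\mathcal C$.

**Proposition 6.3.** *Almost surely, the following holds for all filters, all $\phi\in C_c^1(\mathcal R_H)$ and all $\psi,g\in\mathcal C$. As $\varepsilon=2^{-n}\to0$,*

$$
\frac1\varepsilon\int\phi(t)\psi(X(t))\,F_{g(X(t))}(w_t)\,\mathrm dt\to0,\tag{6.1}
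$$

$$
\frac1\varepsilon\int\phi(t)\psi(X(t))\,G_{g(X(t))}(w_t;f_t)\,\mathrm dt\to\langle g',\psi M\rangle,\tag{6.2}
$$

*where $f_t(z)=g(X(t)+\varepsilon z)-g(X(t))$ and*

$$
M(a)=\int\phi(t)\,\kappa(H(t))\,e^{(1/H(t)-1)g(a)}\,L(\mathrm dt,a).
$$

**Lemma 6.4.** *For each filter, $\kappa$ is of class $C^1$. For each $h<1/2$ there is a filter with $\kappa(h)<0$.*

**Proof of Theorem 4.2.** Let $\Omega_H$ consist of paths starting at $0$ that satisfy the Hölder and local time properties of Section 3 and the conclusions of Proposition 4.1, Lemma 6.1 and Propositions 6.2 and 6.3. By inner regularity, it can be taken $\sigma$-compact and of probability one.

Part (1) follows from Proposition 4.1, since $\beta(x,J)=\beta(y,\sigma(J))$ for all $J$. For part (2), fix a nondegenerate compact interval $I\subset\mathcal R_H$, and let $O$ be the interior of $x(I)$. By (1), $\sigma(I)\subset\mathcal R_K$.

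*Step 1: regularity of $\Psi$ and $\sigma$.* Let $a\in O$, $a_n\to a$ and $\varepsilon_n\downarrow0$, and put

$$
q_n=\big(\Psi(a_n+\varepsilon_n)-\Psi(a_n)\big)/\varepsilon_n.
$$

The map $\sigma$ sends upcrossings of $x$ bijectively to those of $y$. Since $K\circ\sigma=H$, the measure $\mu^y_{\Psi(a_n),q_n\varepsilon_n}$ is the image under $\sigma$ of $q_n^{1/H-1}\mu^x_{a_n,\varepsilon_n}$. Proposition 6.2 for $y$ therefore gives

$$
\int_I\frac{q_n^{1/H(t)-1}}{\mathfrak c(H(t))}\,\mu^x_{a_n,\varepsilon_n}(\mathrm dt)\to L_y(\sigma(I),\Psi(a)).
$$

This limit and $L_x(I,a)$ are positive by Lemma 6.1. By Proposition 6.2 for $x$, the sequence $q_n$ stays away from $0$ and $\infty$, and each limit point $q$ solves

$$
\int_Iq^{1/H(t)-1}L_x(\mathrm dt,a)=L_y(\sigma(I),\Psi(a)).\tag{6.3}
$$

The left side is strictly increasing in $q$, so the solution is unique. As $a_n$ and $\varepsilon_n$ were arbitrary, $\Psi$ is $C^1$ on $O$ with $\Psi'>0$.

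Both sides of (6.3) are locally Hölder in $a$ of some order $\gamma>1/2$. For the left side, integrate by parts in $t$ and use (3.3). The derivative of the left side in $q$ is locally bounded below. Hence $\log\Psi'$ is locally $\gamma$-Hölder on $O$.

Since $q_n\to\Psi'(a)$, the same passage to the limit gives (6.3), with $q=\Psi'(a)$, for every subinterval $I'$ of $I$. Multiplying by $\Psi'(a)$ and integrating over $O$, we get

$$
|\sigma(I')|=\int_{I'}\Psi'(x(t))^{1/H(t)}\,\mathrm dt.\tag{6.4}
$$

*Step 2: localization.* Fix $a\in O$. Choose $t_0$ in the interior of $I$ and in the support of $L_x(\mathrm dt,a)$, so that $x(t_0)=a$. By Lemma 6.4, choose a filter and a compact interval $I'\subset I$ around $t_0$ such that $\kappa\circ H<0$ on $I'$ and $x(I')\subset O$.

Take $g\in\mathcal C$, of order $\gamma$, equal to $\log\Psi'$ near $x(I')$. By (6.4), $\sigma$ is a $C^1$ diffeomorphism on $I'$, with $\sigma'=e^{g(x)/H}$. Take $\phi\ge0$ of class $C^1$, supported in the interior of $I'$, with $\phi(t_0)>0$. The corresponding function $M$ is $\gamma$-Hölder, and negative near $a$.

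*Step 3: comparison of the cubic variations.* For $t\in\operatorname{supp}\phi$, write $h=H(t)$, $\lambda=g(x(t))$, $w=w_t^x$ and $f=f_t$. By (1), $y$ has the same index $h$ and time scale $\delta_t$ at the instant $\sigma(t)$. Define $V$ by

$$
\sigma(t+\delta_tr)-\sigma(t)=\delta_te^{\lambda/h}V(r).
$$

For bounded $r$, since $\delta_t\le\varepsilon^2$,

$$
V'(r)=e^{f(w(r))/h}+O(\varepsilon^2),\qquad w^y_{\sigma(t)}\big(e^{\lambda/h}V(r)\big)=e^\lambda\int_0^{w(r)}e^{f(z)}\,\mathrm dz.
$$

A change of variable gives

$$
D_0w^y_{\sigma(t)}=\int\chi_\lambda(V(r))V'(r)\int_0^{w(r)}e^{f(z)}\,\mathrm dz\,\mathrm dr.
$$

For every $\alpha>0$, uniformly in $t$ and bounded $r$, we have $|w(r)|\le C\varepsilon^{-\alpha}$, and $|f|\le C\varepsilon^{\gamma-\alpha}$ on the corresponding range. Taylor's formula yields

$$
\chi_\lambda(V)V'=\chi_\lambda+\frac1h\frac{\mathrm d}{\mathrm dr}\Big(\chi_\lambda\int_0^rf(w)\Big)+O(\varepsilon^{2\gamma-2\alpha}),
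$$

and hence

$$
D_0w^y_{\sigma(t)}=D_\lambda w+\Lambda_\lambda(w;f)+O(\varepsilon^{2\gamma-3\alpha}),\qquad \Lambda_\lambda(w;f)=O(\varepsilon^{\gamma-2\alpha}).
$$

Choose $\alpha$ with $2\gamma-5\alpha>1$. Then, uniformly in $t$,

$$
\sigma'(t)F_0(w^y_{\sigma(t)})=F_\lambda(w)+G_\lambda(w;f)+o(\varepsilon).\tag{6.5}
$$

Let $\psi\in\mathcal C$ be supported near $a$. Multiply (6.5) by $\varepsilon^{-1}\phi(t)\psi(x(t))$ and integrate. The left side tends to $0$, by (6.1) for $y$ with the functions $\phi\circ\sigma^{-1}$, $\psi\circ\Psi^{-1}$ and $0$. The right side tends to $\langle g',\psi M\rangle$, by (6.1) and (6.2) for $x$.

Taking $\psi=\varphi/M$, we obtain $\langle g',\varphi\rangle=0$ for every smooth $\varphi$ supported near $a$. Thus $\Psi'$ is locally constant on the interval $O$, hence constant. Exhausting a component of $\mathcal R_H$ by intervals $I$ and using (6.4) proves (2).

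*Step 4.* If $\mathcal R_H=(0,1)$, then (2) and $x(0)=y(0)=0$ give $\Psi(a)=ca$ and $\sigma(t)=\int_0^tc^{1/H(s)}\,\mathrm ds$. Since $\sigma(1)=1$, we have $c=1$. This proves (3). $\square$

## 7 Appendix

### 7.1 Proof of Proposition 4.1

Hölder continuity gives $\beta(X,J)\ge\min_JH$. Since $\beta(X,\cdot)$ decreases under inclusion, it remains to prove $\beta(X,J)\le b$ when $J\subset(0,1)$ has rational endpoints and $\max_JH<b<1$.

Suppose that $y\circ\sigma=\Psi\circ X$ on $J$, with $y$ Hölder of order $\beta$. Choose a nondegenerate interval $[a_-,a_+]$ on which $L(J,\cdot)\ge c$. Let $a_-=a_0<\dots<a_n=a_+$ have equally spaced images under $\Psi$. For at least $n/2$ indices $j$, we have $a_{j+1}-a_{j-1}\le C/n$.

For such a $j$, let $I$ be a component of $\{t\in J:a_{j-1}<X(t)<a_{j+1}\}$. The occupation formula and (3.3) give $|I|\le Cn^{-1}|I|^{1-b}$. Hence

$$
|I|\le Cn^{-1/b},\qquad L(I,a_j)\le Cn^{1-1/b}.
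$$

So at least $cn^{1/b-1}$ components contain a visit to $a_j$. Each has an endpoint at which $X=a_{j\pm1}$. On its image under $\sigma$, the function $y$ therefore varies by at least $c/n$, so that image has length at least $cn^{-1/\beta}$.

Every instant lies in at most two of these components as $j$ varies. Summing the lengths gives $n^{1/b-1/\beta}\le C$ for all large $n$. Thus $\beta\le b$. $\square$

### 7.2 Two covariance lemmas

Fix $\theta\in(0,1)$ and a point of $(0,1)$ at which $1/H>2+\theta$. Choose $p\ge2+\theta$, a small $\eta>0$ and a neighborhood $J^*=[t_-,t_+]\subset(0,1)$ of that point on which

$$
p+2\eta\le1/H\le p+4\eta.
$$

The constants in the exponents $O(\eta)$ below are absolute, and $\eta$ is taken so small that all these exponents are less than $\theta/4$. With $\rho=\varepsilon^p$, we have on $J^*$

$$
\rho\le\varepsilon^{2+\theta},\qquad \rho^{H(t)}\le\varepsilon^{1-2\eta},\qquad \delta_t\le\varepsilon^{2\eta}\rho.\tag{7.1}
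$$

We repeatedly use that $u^{H(s)}\asymp u^{H(t)}$ when $|s-t|\le Cu$ and $u\le1$.

Let $d(s,t)=\mathbb E(X(t)-X(s))^2$. By (3.1),

$$
d(s,t)=v\Big(\frac{H(s)+H(t)}2\Big)|t-s|^{H(s)+H(t)}+d_0(s,t),
$$

where $d_0$ vanishes on the diagonal and has bounded derivatives $\partial_s$, $\partial_t$ and $\partial_s\partial_t$. Differentiate and use $H(s)+H(t)<1$. After shrinking $J^*$, we obtain $d(s,t)\asymp|t-s|^{2H(t)}$ and

$$
\Pi(s,t):=\tfrac12\partial_s\partial_td(s,t)\asymp|t-s|^{2H(t)-2},\qquad \Pi_0(t):=\tfrac12\partial_t\big(d(t_-,t)-d(t,t_+)\big)>0.
$$

Write $\Delta_I$ for the increment of $X$ over $I$. For disjoint intervals, $\operatorname{Cov}(\Delta_I,\Delta_{I'})=-\int_I\int_{I'}\Pi$. Also, $\operatorname{Cov}(\Delta_I,\Delta_{J^*})=\int_I\Pi_0$. Consequently, for step functions on $J^*$,

$$
\operatorname{Cov}\Big(\int f_1\,\mathrm dX,\int f_2\,\mathrm dX\Big)=\frac12\iint\big(f_1(s)-f_1(t)\big)\big(f_2(s)-f_2(t)\big)\Pi+\int f_1f_2\,\Pi_0.\tag{7.2}
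$$

This use of negatively correlated increments goes back to Marcus [15].

A compact interval $J$ in the interior of such a $J^*$ is called *admissible*. For each $\theta$, the interiors of countably many admissible intervals cover $\{1/H>2+\theta\}\cap(0,1)$. We fix one of them. Let $\mathcal F_t$ be generated by the increments of $X$ on $[t_-,t]$. Let $\mathcal G_t$ be the closed Gaussian space spanned by the increments on $[t-\rho,t+\rho]$.

**Lemma 7.1.** *For intervals $I,I'\subset J^*$, for $t\in J$, and for small $u$ and $\rho$:*

**(a)** $|\operatorname{Cov}(\Delta_I,\Delta_{I'})|\le\operatorname{Var}\Delta_{I'}$;

**(b)** $\operatorname{Var}\big(X(t+u)-X(t)\mid\mathcal F_t\big)\ge cu^{2H(t)}$;

**(c)** *$\|f\|_{L^1}\le C\rho^{1-H(t)}\|\int f\,\mathrm dX\|_2$ for step functions $f$ supported in $[t-\rho,t+\rho]$.*

**Proof.** Part (a) follows from (7.2), because indicators and their differences take values in $\{-1,0,1\}$. In (b), a linear prediction error has the form $\int f\,\mathrm dX$, with $f=1$ on $(t,t+u)$ and $f=0$ afterwards. Restrict the double integral in (7.2) to $(t,t+u)\times(t+u,t+2u)$. For (c), restrict it to $[t-\rho,t+\rho]\times[t+2\rho,t+3\rho]$. This gives $\|\int f\,\mathrm dX\|_2^2\ge c\rho^{2H(t)-1}\|f\|_{L^2}^2$, and Cauchy–Schwarz finishes the proof. $\square$

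For a measurable family $Q=(Q_t)$ of complex random variables, put

$$
\mathcal I(\zeta;Q)=\int_Je^{i\zeta X(t)}Q_t\,\mathrm dt,\qquad \|Q\|^2=\int_J\mathbb E|Q_t|^2\,\mathrm dt.
$$

**Lemma 7.2.** *Suppose that each $Q_t$ is measurable with respect to $\mathcal G_t$. Then $\mathbb E|\mathcal I(\zeta;Q)|^2\le C\|Q\|^2\,\Theta$, where:*

**(a)** *$\Theta=\langle\zeta\rangle^{-2-\theta}$ if the $Q_t$ are deterministic;*

**(b)** *$\Theta=\varepsilon^{2-4\eta}(\varepsilon^\theta+\langle\zeta\rangle^{-\theta})$ if they are centered;*

**(c)** *$\Theta=\varepsilon^{2+\theta-6\eta}$ if they are centered and orthogonal to the first Wiener chaos.*

**Proof.** We bound $|\mathbb E\,e^{i\zeta(X(t)-X(s))}Q_t\overline{Q_s}|$ by $\|Q_s\|_2\|Q_t\|_2$ times a function of $u=t-s>0$. By Young's inequality, it suffices that this function have integral at most $C\Theta$. Part (a) follows from

$$
\int_0^1\exp\big(-c\zeta^2u^{2/(2+\theta)}\big)\,\mathrm du\le C\langle\zeta\rangle^{-2-\theta}.\tag{7.3}
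$$

In (b) and (c), the range $u\le C_0\rho$ contributes at most $C\varepsilon^{2+\theta}$. Let $u>C_0\rho$, with $C_0$ large. By Lemma 7.1(c) and the bound on $\Pi$, the largest correlation between $\mathcal G_s$ and $\mathcal G_t$ satisfies

$$
\varrho\le C(\rho/u)^{2-H(s)-H(t)}\le C(\rho/u)^{2-2/(2+\theta)}\le\tfrac12.
$$

The last exponent exceeds $1$, so this bound has integral at most $C\rho$.

For $A=\int f\,\mathrm dX\in\mathcal G_s$, splitting $[s,t]$ at $s+2\rho$ gives

$$
|\operatorname{Cov}(X(t)-X(s),A)|\le C\rho^{H(s)}\|A\|_2+C\rho^{2H(s)-1}\|f\|_{L^1}\le C\rho^{H(s)}\|A\|_2.
$$

The analogous bound holds at $t$. Projecting onto $\mathcal G_s+\mathcal G_t$, write $X(t)-X(s)=A+A'+N$, where $A\in\mathcal G_s$, $A'\in\mathcal G_t$ and $N$ is independent of both spaces. As $\varrho\le1/2$,

$$
\|A\|_2+\|A'\|_2\le C(\rho^{H(s)}+\rho^{H(t)})\le C\varepsilon^{1-2\eta}.
$$

For $C_0$ large, the first inequality also gives $\operatorname{Var}N\ge cu^{2H(t)}$.

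The theorem of Kolmogorov and Rozanov [13] states that the maximal correlation between square-integrable functionals of two jointly Gaussian spaces equals the maximal correlation between the spaces themselves. Hence

$$
\big|\mathbb E\,e^{i\zeta(X(t)-X(s))}Q_t\overline{Q_s}\big|\le e^{-c\zeta^2u^{2/(2+\theta)}}\big|\mathbb E\,e^{i\zeta A}\overline{Q_s}\big|\,\big|\mathbb E\,e^{i\zeta A'}Q_t\big|+\varrho\|Q_s\|_2\|Q_t\|_2.
$$

In case (b), subtracting $1$ from the exponential gives

$$
|\mathbb E\,e^{i\zeta A}\overline{Q_s}|\le C|\zeta|\varepsilon^{1-2\eta}\|Q_s\|_2.
$$

In case (c), subtract $1+i\zeta A$ and use $|e^{iz}-1-iz|\le C|z|^{1+\theta/2}$. The bound becomes $C(|\zeta|\varepsilon^{1-2\eta})^{1+\theta/2}\|Q_s\|_2$. The same bounds hold at $t$, and (7.3) completes the proof. $\square$

### 7.3 Proof of Lemma 6.1

We prove two almost sure statements for an admissible $J$.

- **(A)** If $I'\subset J$ has rational endpoints and $L(I',a)=0$, then $a$ is visited only finitely often in the interior of $I'$.
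- **(B)** $X$ has no point of local increase or decrease in the interior of $J$.

They imply the lemma. If $L(I,a)=0$, the visits to $a$ are locally finite in the interior of $I$ by (A). If $X-a$ takes both signs there, it changes sign at an isolated zero, contrary to (B).

**Proof of (A).** Shifting all levels, we work with the adapted process $Y=X-X(t_-)$. Let $r_j=4^{-j}$, and for $T\in J$ put

$$
t_j(T)=r_j\big(\lceil T/r_j\rceil+1\big).
$$

The windows $[t_j,t_j+r_j]$ lie in $[T+r_j,T+3r_j]$, so they are disjoint. We use only $j\ge j_0$, with $j_0$ large. Set

$$
\Gamma_j(t)=r_j^{-H(t)}\sup\big\{|\mathbb E[Y(u)\mid\mathcal F_t]-Y(s)|:\ t-2r_j\le s\le t\le u\le t+r_j\big\}.
$$

For fixed $T$, the sum $\Sigma=\sum_{j=j_0}^n\Gamma_j(t_j)$ has mean at most $Cn$, by Jensen's inequality and Dudley's bound. It is the supremum of the Gaussian variables

$$
\sum_j\mathbb E[\xi_j\mid\mathcal F_{t_j}],\qquad \xi_j=\pm r_j^{-H(t_j)}\big(Y(u_j)-Y(s_j)\big).
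$$

By Lemma 7.1(a), the covariances of the $\xi_j$ decay geometrically, so $\operatorname{Var}\sum\xi_j\le Cn$. The variables $\xi_j-\mathbb E[\xi_j\mid\mathcal F_{t_j}]$ are orthogonal, because $\xi_l$ is $\mathcal F_{t_j}$-measurable for $l>j$. Thus each Gaussian variable in the supremum has variance at most $Cn$.

The Borell–TIS inequality gives $\mathbb P(\Sigma>An)\le16^{-n}$, with $A$ depending only on $J$ and $H$. There are at most $4^n+1$ sequences $(t_j(T))_{j\le n}$. By Borel–Cantelli, almost surely for all large $n$ and all $T\in J$,

$$
\#\{j_0\le j\le n:\Gamma_j(t_j(T))\le2A\}\ge n/2-j_0.\tag{7.4}
$$

Put $e_n=r_n^2$ and fix a level $a$. For $j\le n$, call a window $[t,t+r_j]\subset J$ a *trial* if $\Gamma_j(t)\le2A$ and $|Y(s)-a|\le e_n$ for some $s\in[t-2r_j,t]$. This is decided at time $t$. Let

$$
\ell=(2e_n)^{-1}\big|\{u\in[t,t+r_j]:|Y(u)-a|\le e_n\}\big|.
$$

In a trial, the conditional mean of $Y(u)$ is within $(2A+1)r_j^{H(t)}$ of $a$. Lemma 7.1(b), applied to the one-point and two-point Gaussian densities, gives

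$$
\mathbb E[\ell\mid\mathcal F_t]\ge cr_j^{1-H(t)},\qquad \mathbb E[\ell^2\mid\mathcal F_t]\le Cr_j^{2-2H(t)}.
$$

By the Paley–Zygmund inequality, there is $c_0\in(0,1)$ such that each trial *succeeds*, meaning $\ell\ge c_0r_n$, with conditional probability at least $c_0$.

Choose $N$ with $(1-c_0)^{N/2}\le1/32$. Fix disjoint compact rational intervals $I_1,\dots,I_N$ in the interior of $I'$. Take $3r_{j_0}$ smaller than their mutual distances and their distances to the boundary of $I'$. Let $T_i$ be the first time in $I_i$ at which $|Y-a|\le e_n$.

The windows attached to the $T_i$ are disjoint and start at stopping times with finitely many values. If all $T_i$ exist and (7.4) holds, they include at least $N(n/2-j_0)$ trials. By successive conditioning, the probability that so many trials occur and all fail is at most $C32^{-n}$. This remains summable in $n$ after a union bound over $a\in e_n\mathbb Z\cap[-n,n]$.

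Suppose now that some level $a'$ is visited by $Y$ in every $I_i$ and has zero local time on $I'$. For all large $n$, a grid level within $e_n$ of $a'$ has a successful trial. But (3.3) with $\gamma>1/2$ gives $\ell\le Ce_n^\gamma=o(r_n)$, a contradiction. There are countably many choices of $I',I_1,\dots,I_N$, so (A) follows.

**Proof of (B).** We use a first moment argument, as for random walks [19]. The one-sided estimate is Molchan's exponent [16], obtained by the record counting of [1].

Fix $A>0$ and $\alpha\in(0,1)$. Suppose that $C_*\le A$, that $X\le X(t)$ on $[t-\alpha,t]$, and that $X\ge X(t)$ on $[t,t+\alpha]$. Take $s\in n^{-1}\mathbb Z$ with $s\le t\le s+1/n$, and put

$$
h=H(s),\qquad S_k=n^h\big(B^h(s+k/n)-B^h(s)\big).
$$

By (3.2), for $1\le k\le\alpha n$,

$$
S_k\ge-Akn^{h-1},\qquad S_1-S_{1-k}\ge-Akn^{h-1}.\tag{7.5}
$$

We bound the probability of (7.5) for deterministic $s\in J^*$. We have

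$$
\operatorname{Cov}(S_k,S_1-S_{1-l})=\tfrac12v(h)\big(1+(k+l-1)^{2h}-(k-1)^{2h}-(l-1)^{2h}\big).
$$

For $k,l\ge m$, concavity bounds the bracket by $2-(2-4^h)(m-1)^{2h}$. This is negative for a fixed large $m$, uniformly in $s$. Let $N=\lfloor\alpha n/m\rfloor$. By Slepian's inequality, (7.5) has probability at most $\pi_1^2$, where

$$
\pi_1=\mathbb P\big(S_k\ge-Akn^{h-1}\text{ for }k=m,2m,\dots,Nm\big).
$$

Let $\pi_0$ be the same probability with all lower bounds replaced by $1$. Consider the indices $0\le i<N$ such that $S_{(i+j)m}-S_{im}\ge1$ for all $1\le j\le N$. Their expected number is $N\pi_0$. Their number is at most the oscillation of $S$ on $[0,n]$, whose mean is at most $Cn^h$. Hence $\pi_0\le Cn^{h-1}$.

The variable $\Xi=2v(h)^{-1}(S_1+An^{-h}S_n)$ has bounded variance, and

$$
\operatorname{Cov}(\Xi,S_k)\ge1+Akn^{h-1}\qquad(1\le k\le n).
$$

Tilting the law by $e^\Xi$ and applying Hölder's inequality gives $\pi_1\le C_q\pi_0^q$ for every $q<1$. The union over $s$ therefore has probability at most

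$$
Cn^{1-2q(1-1/(2+\theta))},
$$

which tends to $0$ for $q$ close to $1$. Let $A\to\infty$ and $\alpha\to0$. Points of decrease are excluded by symmetry. $\square$

### 7.4 Proof of Proposition 6.2

It suffices to treat intervals $I$ in the interior of an admissible $J$. As in [10], we define $\mathfrak c$ by superadditivity, and we pass to all levels by monotonicity as in [7].

*Step 1: the constant.* Let $V_\varepsilon(x;I)=\int U_x(I;a,\varepsilon)\,\mathrm da$. For adjacent intervals,

$$
0\le V_\varepsilon(x;I\cup I')-V_\varepsilon(x;I)-V_\varepsilon(x;I')\le\varepsilon.
$$

Indeed, an additional upcrossing must contain their common endpoint. Fekete's lemma and scaling give a constant $\mathfrak c(h)\in(0,\infty)$ with

$$
0\le\mathfrak c(h)|I|\varepsilon^{1-1/h}-\mathbb E\,V_\varepsilon(B^h;I)\le\varepsilon.\tag{7.6}
$$

If $\sup_I|x-x'|\le\alpha\varepsilon$ with $\alpha<1/2$, then

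$$
V_{(1+2\alpha)\varepsilon}(x';I)\le V_\varepsilon(x;I)\le V_{(1-2\alpha)\varepsilon}(x';I).\tag{7.7}
$$

If $x$ has $\nu$-Hölder constant $C_\nu$, then

$$
U_x(I;a,\varepsilon)\le|I|(C_\nu/\varepsilon)^{1/\nu}.\tag{7.8}
$$

This supplies all the integrability needed here. Apply (7.6) and (7.7) to $B^{h'}$ and $B^h$ with $\varepsilon=1$. Letting successively $h'\to h$, $\alpha\to0$ and $|I|\to\infty$ shows that $\mathfrak c$ is continuous.

*Step 2: an estimate in $L^2(\mathrm da)$.* Put

$$
u_t(z)=\varepsilon^{1/H(t)-1}\rho^{-1}U_X\big([t,t+\rho];X(t)+z,\varepsilon\big),
$$

$$
N_\varepsilon(I,a)=\int_Iu_t(a-X(t))\,\mathrm dt,\qquad m_\varepsilon(t)=\mathbb E\int u_t(z)\,\mathrm dz.
$$

By (3.2) and (7.1), $|X-B^{H(t)}|\le\varepsilon^{3/2}$ on $[t,t+\rho]$, outside an event whose probability is smaller than every power of $\varepsilon$. Since $\delta_t/\rho\to0$, relations (7.6)–(7.8) give $m_\varepsilon\to\mathfrak c\circ H$ uniformly on $J$.

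Take $1/\nu=p+5\eta$ in (7.8). Then

$$
0\le u_t(z)\le C_\nu^{1/\nu}\varepsilon^{-1-3\eta}\,\mathbf 1\{|z|\le C_\nu\varepsilon^{1-3\eta}\}.
$$

The transform $\tilde u_t(\zeta)=\int e^{i\zeta z}u_t(z)\,\mathrm dz$ is $\mathcal G_t$-measurable and therefore satisfies

$$
\mathbb E|\tilde u_t(\zeta)|^2\le C\varepsilon^{-O(\eta)},\qquad \int\mathbb E|\tilde u_t(\zeta)|^2\,\mathrm d\zeta\le C\varepsilon^{-1-O(\eta)},
$$

$$
|\mathbb E\tilde u_t(\zeta)-m_\varepsilon(t)|\le C\varepsilon^{-O(\eta)}\min\{1,\varepsilon|\zeta|\}.
$$

The function $E_\varepsilon(a)=N_\varepsilon(I,a)-\int_Im_\varepsilon(t)L(\mathrm dt,a)$ has Fourier transform

$$
\int_Ie^{i\zeta X(t)}\big(\tilde u_t(\zeta)-\mathbb E\tilde u_t(\zeta)\big)\,\mathrm dt+\int_Ie^{i\zeta X(t)}\big(\mathbb E\tilde u_t(\zeta)-m_\varepsilon(t)\big)\,\mathrm dt.
$$

Apply Lemma 7.2(b) to the first term, using the pointwise bound for $|\zeta|\le1/\varepsilon$ and the integrated bound otherwise. Apply Lemma 7.2(a) to the second term. Plancherel's identity gives

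$$
\mathbb E\|E_\varepsilon\|_{L^2}^2\le C\varepsilon^{1+\theta-O(\eta)}.
$$

Along $\varepsilon_n=e^{-\sqrt n}$ we thus have, almost surely and for all rational $I$, $\|E_{\varepsilon_n}\|_{L^2}^2=o(\varepsilon_n)$.

Fix $\alpha>0$. By Cauchy–Schwarz, the average of $E_{\varepsilon_n}$ over any interval of length at least $\alpha\varepsilon_n/2$ tends to $0$, uniformly in the interval.

*Step 3: all levels and all $\varepsilon$.* By the occupation formula and (3.3) with $1/b=p+\eta$, every upcrossing meeting $J$ lasts at most $C\varepsilon^{p+\eta}=o(\rho)$. An upcrossing $[s,s']$ is contained in $[t,t+\rho]$ exactly when $t\in[s'-\rho,s]$. It therefore contributes $(1+o(1))\varepsilon^{1/H(s)-1}$ to $N_\varepsilon(I,a)$ when $[s-\rho,s]\subset I$. It contributes nothing when these intervals are disjoint.

Choose $\varepsilon_n\in[(1-2\alpha)\varepsilon,(1-\alpha)\varepsilon]$. For $a'\in[a,a+\alpha\varepsilon]$, every upcrossing of $[a,a+\varepsilon]$ contains an upcrossing of $[a',a'+\varepsilon_n]$. So, for a rational interval $I^+$ containing $I$ in its interior,

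$$
\mu_{a,\varepsilon}(I)\le\big(1+C\alpha+o(1)\big)N_{\varepsilon_n}(I^+,a').
$$

Average over $a'$ and use Step 2 and the joint continuity of $L$. Letting $\alpha\to0$ and $I^+\downarrow I$ gives the required upper bound, uniformly in $a$.

For the lower bound, take $\varepsilon_n\in[(1+\alpha)\varepsilon,(1+2\alpha)\varepsilon]$, levels $a'\in[a-\alpha\varepsilon,a]$, and a rational interval inside the interior of $I$. $\square$

### 7.5 Proof of Proposition 6.3

By countability and a partition of unity, we may fix a filter, a number $\theta$, an admissible $J$ and a bound $A$. We then consider all $\phi$ supported in the interior of $J$, and all $\psi,g$ of some order $\gamma\in((1+\theta)/2,1)$ with $|g|\le A$.

Only values $w(r)$ with $r$ in a fixed bounded interval are involved, and $\|w\|$ denotes the supremum there. By (7.1), $w_t$ is $\mathcal G_t$-measurable for small $\varepsilon$. By (3.2),

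$$
\|w_t-\tilde w_t\|\le CC_*\varepsilon,\tag{7.9}
$$

where $\tilde w_t$ is the same rescaled increment of $B^{H(t)}$ and has the law of $B^{H(t)}$.

Normalize Fourier transforms by $f(a)=\int\hat f(\zeta)e^{i\zeta a}\,\mathrm d\zeta$. Multiply $F_\lambda$ and $G_\lambda$ by a smooth cutoff in $\lambda$, equal to $1$ on $[-A,A]$, and denote their transforms in $\lambda$ by $F^{(k)}$ and $G^{(k)}$. Derivatives in $\lambda$ fall only on $\chi_\lambda$ and $e^{\lambda/h}$. Hence, with $G_b^{(k)}(w)=G^{(k)}(w;e^{ib\,\cdot}-1)$,

$$
|F^{(k)}(w)|\le C\frac{(1+\|w\|)^3}{\langle k\rangle^3},\qquad |G_b^{(k)}(w)|\le C\min\{1,|b|\}\frac{(1+\|w\|)^4}{\langle k\rangle^3}.\tag{7.10}
$$

The functions $\psi_k=\psi e^{ikg}$ have $\gamma$-Hölder norm at most $C\langle k\rangle$ and a common compact support. Their norms in $W^{(1+\theta)/2,2}$ are therefore at most $C\langle k\rangle$.

**Proof of (6.1).** The integral in (6.1) equals

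$$
\iiint\hat\phi(\omega)\widehat{\psi_k}(\zeta)\,\mathcal I\big(\zeta;e^{i\omega t}F^{(k)}(w_t)\big)\,\mathrm d\omega\,\mathrm d\zeta\,\mathrm dk.
$$

By Cauchy–Schwarz, its modulus is at most $C(\phi,\psi,g)R_\varepsilon$, where

$$
R_\varepsilon=\int\langle k\rangle\bigg(\iint\frac{|\mathcal I(\zeta;e^{i\omega t}F^{(k)}(w_t))|^2}{\langle\omega\rangle^2\langle\zeta\rangle^{1+\theta}}\,\mathrm d\omega\,\mathrm d\zeta\bigg)^{1/2}\mathrm dk.
$$

This random variable does not depend on $(\phi,\psi,g)$, which is why one null set suffices.

By (3.4) and (7.9), $\operatorname{Var}(D_\lambda w_t)-\operatorname{Var}(D_0B^{H(t)})$ is $O(\varepsilon)$, together with its derivatives in $\lambda$. Thus $F^{(k)}(w_t)$ is the sum of a third-chaos variable of norm $O(\langle k\rangle^{-3})$ and a first-chaos variable of norm $O(\varepsilon\langle k\rangle^{-3})$. Parts (c) and (b) of Lemma 7.2 give

$$
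\mathbb ER_\varepsilon\le C\varepsilon^{1+\theta/2-O(\eta)}.
$$

Hence $R_\varepsilon=o(\varepsilon)$ almost surely along $\varepsilon=2^{-n}$.

**Proof of (6.2).** Since $G_\lambda$ is linear in $f$, the integral in (6.2) equals

$$
\int_{\mathbb R^4}\hat\phi(\omega)\widehat{\psi_k}(\zeta)\hat g(\xi)\,\mathcal I\big(\zeta+\xi;e^{i\omega t}G^{(k)}_{\varepsilon\xi}(w_t)\big)\,\mathrm d\omega\,\mathrm d\zeta\,\mathrm d\xi\,\mathrm dk.
$$

Split $G^{(k)}_{\varepsilon\xi}(w_t)$ into its mean and its centered part.

For the centered part, apply Cauchy–Schwarz as above, with the additional weight $\langle\xi\rangle^{-1-\theta}$. The resulting random variable again does not depend on $(\phi,\psi,g)$. By Lemma 7.2(b) and (7.10), its mean is at most

$$
C\varepsilon^{1-2\eta}\bigg(\int\frac{\min\{1,\varepsilon^2\xi^2\}}{\langle\xi\rangle^{1+\theta}}\,\mathrm d\xi\bigg)^{1/2}\le C\varepsilon^{1+\theta/2-2\eta}.
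$$

So the centered part is almost surely $o(\varepsilon)$, simultaneously for all $(\phi,\psi,g)$.

The remaining part is $\int\phi(t)\psi(X(t))\,T(t,X(t))\,\mathrm dt$, where

$$
T(t,a)=\mathbb E\,G_{g(a)}\big(w_t;g(a+\varepsilon\,\cdot)-g(a)\big),
$$

with $g$ and $a$ held fixed in the expectation. The function $g(a+\varepsilon\,\cdot)-g(a)$ has $\gamma$-Hölder constant $C\varepsilon^\gamma$. By (7.9), replacing $w_t$ with $\tilde w_t$ changes $T$ by $O(\varepsilon^{2\gamma})=o(\varepsilon)$.

Put $n_k(b,h)=\mathbb E\,G_b^{(k)}(B^h)$. It remains to find the limit of

$$
\iint\hat g(\xi)\bigg[\int\phi(t)\frac{n_k(\varepsilon\xi,H(t))}{\varepsilon}\psi_k(X(t))e^{i\xi X(t)}\,\mathrm dt\bigg]\mathrm d\xi\,\mathrm dk.\tag{7.11}
$$

Differentiability of the field in $h$ gives $|n_k|+|\partial_hn_k|\le C\langle k\rangle^{-3}|b|$. Write $L_t=L(J\cap[0,t],\cdot)$. Integration by parts in $t$ bounds the bracket in (7.11) by

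$$
C\langle k\rangle^{-3}|\xi|\int_J\big|\widehat{\psi_kL_t}(-\xi)\big|\,\mathrm dt.
$$

By (3.3), the $W^{1/2,2}$ norm of $\psi_kL_t$ is at most $C\langle k\rangle$, uniformly in $t$. The displayed bound is therefore integrable against $|\hat g(\xi)|\,\mathrm d\xi\,\mathrm dk$, and dominated convergence applies.

Finally, $\varepsilon^{-1}n_k(\varepsilon\xi,h)\to i\xi\,\mathbb E\,G^{(k)}(B^h;\mathrm{id})$. Inverting the transform in $k$ and using (3.4), we find that (7.11) tends to

$$
\int i\xi\,\hat g(\xi)\int e^{i\xi a}\psi(a)M(a)\,\mathrm da\,\mathrm d\xi=\langle g',\psi M\rangle.\qquad\square
$$

### 7.6 Proof of Lemma 6.4

Differentiability of $\kappa$ follows from that of the field in $h$. Put

$$
m(r)=v(h)^{-1}\mathbb E\big[B^h(r)D_0B^h\big]=\frac12\int\chi(q)\big(|q|^{2h}-|r-q|^{2h}\big)\,\mathrm dq.
$$

Wick's formula gives $\mathbb E[P'(D_0B^h)B^h(r)B^h(q)]=6v(h)^2m(r)m(q)$. Since $\Lambda_0(w;\mathrm{id})$ is a quadratic form in $w$,

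$$
\frac{\kappa(h)}{6v(h)^2}=\Lambda_0(m;\mathrm{id})=\frac12\int\chi m^2-\frac1h\int\chi(r)m'(r)\Big(\int_0^rm\Big)\mathrm dr.
$$

Insert $m'(r)=-h\int\chi(q)|r-q|^{2h}(r-q)^{-1}\,\mathrm dq$ and symmetrize. With $\bar m(q,r)$ the average of $m$ between $q$ and $r$, we obtain

$$
\frac{\kappa(h)}{3v(h)^2}=\int\chi m^2+\iint\chi(q)\chi(r)|r-q|^{2h}\bar m(q,r)\,\mathrm dq\,\mathrm dr.\tag{7.12}
$$

All kernels here are continuous, so (7.12) converges along the sequence of filters to its value at $\chi^*$. For $\chi^*$, we have $m(0)=0$ and $m(\pm1)=(4-4^h)/2$. Between any two distinct atoms, $\bar m=1-(4^h-1)/(2h+1)$. The limit is therefore

$$
\frac{(4-4^h)^2}2-2(4-4^h)\Big(1-\frac{4^h-1}{2h+1}\Big)=\frac{(4-4^h)\big((3-2h)4^h-4\big)}{2(2h+1)}.
$$

The function $(3-2h)4^h$ is strictly increasing on $[0,1/2]$, because $2\log2>1$. It equals $4$ at $h=1/2$. So the limit is negative for $h<1/2$. $\square$

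### 7.7 Proof of Corollary 4.3

Choose increasing compact sets $\mathcal K_m$ of triples $(K,y,\varsigma)$ as follows:

- $K$ ranges over the first $m$ elements of $\mathcal H_0$;
- $y$ ranges over a compact subset of $\Omega_K$ of probability at least $1-1/m$;
- $\varsigma$ ranges over the clocks such that $\varsigma$ and $\varsigma^{-1}$ are $1/m$-Hölder with constant $m$.

Say that a triple *fits* at stage $n$ if, for all sampling times $s,t$,

$$
Z(s)<Z(t)\ \Longrightarrow\ y(\varsigma(s))\le y(\varsigma(t)).\tag{7.13}
$$

Select a fitting triple from the first $\mathcal K_m$ that contains one, and an arbitrary triple if none does. There are finitely many rank patterns, so the selection is measurable.

Almost surely the true triple lies in some $\mathcal K_m$, and it always fits. The estimators thus stay in a compact set. By continuity, every limit point $(K,y,\varsigma)$ satisfies (7.13) for all $s,t$.

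Put $z=y\circ\varsigma$. Neither $z$ nor $Z$ is constant on an interval. If $Z(s)<Z(t)$ and $z(s)=z(t)$, then (7.13) makes $z$ constant on the nonempty open set $\{Z(s)<Z<Z(t)\}$, which is impossible. The same argument applies with $z$ and $Z$ exchanged. So $z$ is the image of $Z$ under an increasing homeomorphism.

Theorem 4.2(3), with $\sigma=\varsigma\circ\tau^{-1}$, now gives $(K,y,\varsigma)=(H,X,\tau)$. $\square$

### 7.8 Proof of Proposition 4.4

Here $X=B^{1/2}$ is a multiple of Brownian motion, which we consider on $[0,\infty)$. Let

$$
\Psi(a)=2a+\sqrt{1+a^2}-1,\qquad \sigma(t)=\int_0^t\Psi'(X(s))^2\,\mathrm ds,\qquad Y=\Psi\circ X\circ\sigma^{-1}.
$$

By Itô's formula and the time-change theorem for continuous martingales, $Y$ is a copy of $X$ plus a bounded adapted drift. By Girsanov's theorem, $X$ and $Y$ have equivalent laws on bounded intervals.

Let $\Omega$ be a Borel set of probability one, and write $\mathcal S_tx=t^{-1/2}x(t\,\cdot)|_{[0,1]}$. For each $t>0$, both $\mathcal S_tX$ and $\mathcal S_tY$ belong to $\Omega$ almost surely. Since $\sigma$ is bi-Lipschitz, Fubini's theorem shows that almost surely, for almost every $t$,

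$$
\mathcal S_tX\in\Omega\qquad\text{and}\qquad \mathcal S_{\sigma(t)}Y\in\Omega.
$$

These two paths are equivalent through the strictly convex map $a\mapsto\sigma(t)^{-1/2}\Psi(t^{1/2}a)$, which fixes $0$. They take both signs, and such a map changes the ratio of the maximum to the minimum. Hence they are distinct. $\square$

## References

[1] F. Aurzada, N. Guillotin-Plantard and F. Pène. Persistence probabilities for stationary increment processes. *Stochastic Process. Appl.* 128, 2018.

[2] A. Ayache, N.-R. Shieh and Y. Xiao. Multiparameter multifractional Brownian motion: local nondeterminism and joint continuity of the local times. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 2011.

[3] A. Ayache and M. S. Taqqu. Multifractional processes with random exponent. *Publ. Mat.* 49, 2005.

[4] J.-M. Bardet and D. Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* 123, 2013.

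[5] A. Benassi, S. Jaffard and D. Roux. Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* 13, 1997.

[6] B. Boufoussi, M. Dozzi and R. Guerbaz. On the local time of multifractional Brownian motion. *Stochastics* 78, 2006.

[7] R. V. Chacon, Y. Le Jan, E. Perkins and S. J. Taylor. Generalised arc length for Brownian motion and Lévy processes. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[8] J.-F. Coeurjolly. Identification of multifractional Brownian motion. *Bernoulli* 11, 2005.

[9] R. Cont and P. Das. Measuring the roughness of a signal. arXiv:2610.05457.

[10] P. Das, R. Łochowski, T. Matsuda and N. Perkowski. Level crossings of fractional Brownian motion. arXiv:2308.08274.

[11] S. Jin, Q. Peng and H. Schellhorn. Estimation of the pointwise Hölder exponent of hidden multifractional Brownian motion using wavelet coefficients. arXiv:1512.05054.

[12] O. D. Jones and Y. Shen. Estimating the Hurst index of a self-similar process via the crossing tree. *IEEE Signal Process. Lett.* 11, 2004.

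[13] A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 1960.

[14] B. Mandelbrot, A. Fisher and L. Calvet. A multifractal model of asset returns. Cowles Foundation Discussion Paper 1164, 1997.

[15] M. B. Marcus. Gaussian processes with stationary increments possessing discontinuous sample paths. *Pacific J. Math.* 26, 1968.

[16] G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205, 1999.

[17] R. F. Peltier and J. Lévy Véhel. Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645, 1995.

[18] Q. Peng and R. Zhao. A general class of multifractional processes and stock price informativeness. arXiv:1708.04217.

[19] Y. Peres. Points of increase for random walks. *Israel J. Math.* 95, 1996.

[20] S. Seuret. On multifractality and time subordination for continuous functions. arXiv:0804.1887.

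[21] J. Shen and T. Hsing. Hurst function estimation. *Ann. Statist.* 48, 2020.

[22] M. Sinn and K. Keller. Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. *Comput. Statist. Data Anal.* 55, 2011.

[23] J. Warren and M. Yor. The Brownian burglar: conditioning Brownian motion by its local time process. *Séminaire de Probabilités XXXII*, 1998.
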